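# Sharp Regret Bounds for Universal Prediction of $m$-ary Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—The worst-case Hamming regret of the $m$-ary Feder–Merhav–Gutman predictor is determined within an absolute additive constant, for every horizon $n$ and alphabet size $m$. A different predictor is then shown to have regret at most $0.99\sqrt n$ for all $n\ge2$ simultaneously, which gives the exact minimax anytime constant when $m\ge100$. For a known horizon, the upper and lower bounds on the minimax regret over large alphabets are both improved.**

## I. Introduction

We study the prediction of an individual sequence over the alphabet $[m]=\{1,\dots,m\}$, $m\ge2$. In round $t$, a predictor $\mathscr P$ maps the history $y^{t-1}$ to a probability mass function (pmf) $\mathbf p_t$, from which it draws a guess for $y_t$. Let $k_{i,t}$ be the number of occurrences of $i$ in $y^t$, and let $G_t=\sum_{j\le t}p_j(y_j)$ be the expected number of correct guesses. The regret under Hamming loss against the best constant guess is

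$$\mathrm{Reg}(\mathscr P,y^n)=\max_i k_{i,n}-G_n,\qquad \mathrm{Reg}_n(\mathscr P)=\max_{y^n}\mathrm{Reg}(\mathscr P,y^n).$$

A predictor is *anytime* if it does not depend on $n$.

Bhatt [1] extended the binary predictor of Feder, Merhav and Gutman (FMG) [2] to all $m$, as follow-the-regularized-leader (FTRL) with the $\ell_2^2$ regularizer and weights $\eta_t=1/\sqrt t$. The main theorem of [1] is

$$\max\{\sqrt n/16-3m^2,\ \sqrt{n/8\pi}\}\le \mathrm{Reg}_n(\mathscr P^{\rm FMG})\le2\sqrt n .$$

Our first result closes this gap up to an additive constant. Define

$$F(n,m)=\max_{\kappa\in[1,m]}\Big\{\frac32\Big(1-\frac1\kappa\Big)\sqrt n-\frac\kappa3\Big\}
=\begin{cases}\frac32(1-\frac1m)\sqrt n-\frac m3,& m\le\frac3{\sqrt2}n^{1/4},\\[2pt] \frac32\sqrt n-\sqrt2\,n^{1/4},&\text{otherwise.}\end{cases}$$

**Theorem 1:** For all $n\ge1$ and $m\ge2$,

$$\big|\mathrm{Reg}_n(\mathscr P^{\rm FMG})-F(n,m)\big|\le10 .$$

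Better constants are known for other tunings of the same regularizer. Kwon and Perchet [3] obtain $\sqrt n$ when the horizon is known, and the standard FTRL bound [4] with $\eta_t=1/\sqrt{2t}$ gives $\sqrt{2n}$ when it is not. Centering the gains multiplies both bounds by $1-1/m$. These are the best guarantees for large alphabets that we know of. The recent label-independent bound of Ashkezari and Ben-David [5] covers far more general comparison classes, but is stated up to a universal constant. Our second result improves both guarantees for large alphabets.

**Theorem 2:** For every $m\ge2$ there is an explicit anytime predictor $\mathscr P^*$ with $\mathrm{Reg}_1(\mathscr P^*)=1-1/m$ and

$$\mathrm{Reg}_n(\mathscr P^*)\le0.99\sqrt n\qquad\text{for all }n\ge2.$$

Consequently,

$$\min_{\mathscr P\text{ anytime}}\ \sup_{n\ge1}\frac{\mathrm{Reg}_n(\mathscr P)}{\sqrt n}=1-\frac1m\qquad\text{for all }m\ge100.\tag{1}$$

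If $n$ is known, regret at most $0.854\sqrt n+0.22$ is achievable.

The left side of (1) is the criterion of Harvey, Liaw, Perkins and Randhawa [6], who found its value, about $0.653$, for two experts. In (1) the lower bound comes from the first round, and the content is that no later round need be worse. For long horizons we prove the following converse. For large $m$ it improves on the constant $1/\sqrt{2\pi}\approx0.399$ inherited from Cover's binary theorem [7].

**Theorem 3:** Every predictor satisfies

$$\mathrm{Reg}_n(\mathscr P)\ge0.638\,(1-1/m)\sqrt n-\ln m-1 .$$

Every anytime predictor satisfies $\limsup_n\mathrm{Reg}_n(\mathscr P)/\sqrt n\ge\sqrt{3/5}\,(1-1/m)$.

*Organization:* Section II describes the strategies and proves a one-round inequality for each. Section III proves the three theorems, and Section IV discusses what remains open.

*Notation:* $\Delta^{m-1}$ is the probability simplex, $\mathbf e_i$ is the $i$-th basis vector, $\mathbf k_t=(k_{1,t},\dots,k_{m,t})$, and $x_+=\max\{x,0\}$. Norms are Euclidean.

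## II. Universal Prediction via Potentials, and Strategies

### A. The FMG strategy

The predictor of [1] projects $\frac1m\mathbf 1+\mathbf k_{t-1}/\sqrt t$ onto $\Delta^{m-1}$. Equivalently,

$$p_t(i)=\frac{(k_{i,t-1}-\nu_t)_+}{\sqrt t},\qquad\text{where }\nu_t\text{ solves }\sum_i(k_{i,t-1}-\nu_t)_+=\sqrt t.\tag{2}$$

We use the usual FTRL potential: $\Phi_0(\mathbf x)=\max_i x_i$ and, for $t\ge1$,

$$\Phi_t(\mathbf x)=\max_{\mathbf p\in\Delta^{m-1}}\Big\{\langle\mathbf p,\mathbf x\rangle-\frac{\sqrt t}2\|\mathbf p\|^2\Big\}=\min_{\nu\in\mathbb R}\Big\{\nu+\frac1{2\sqrt t}\sum_i(x_i-\nu)_+^2\Big\}.\tag{3}$$

The two forms agree by Lagrange duality, and at $\mathbf x=\mathbf k_{t-1}$ their optimizers are $\mathbf p_t$ and $\nu_t$. Put $W_t=\Phi_t(\mathbf k_t)-G_t$, so that $W_0=0$. Taking $\mathbf p$ to be a vertex gives

$$\mathrm{Reg}(\mathscr P^{\rm FMG},y^n)\le W_n+\sqrt n/2.\tag{4}$$

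Let $S_t=\{i:k_{i,t}>\nu_t\}$, which contains the support of $\mathbf p_t$. Call round $t$ *idle* if $y_t\notin S_t$.

**Lemma 1:** For every real $K\ge|S_t|$,

$$W_t-W_{t-1}\le\frac{1-1/K}{2\sqrt t}\,\mathbb 1\{y_t\in S_t\}-\frac{\sqrt t-\sqrt{t-1}}{2K}.$$

*Proof:* Let $s=|S_t|$. Since $\|\mathbf p_t\|^2\ge1/s$, the first form in (3) gives

$$\Phi_t(\mathbf k_{t-1})\le\Phi_{t-1}(\mathbf k_{t-1})-\frac{\sqrt t-\sqrt{t-1}}{2s}.$$

In an idle round, choosing $\nu=\nu_t$ in (3) gives $\Phi_t(\mathbf k_t)\le\Phi_t(\mathbf k_{t-1})$. Otherwise, choosing $\nu=\nu_t+1/s$ gives

$$\begin{aligned}\Phi_t(\mathbf k_t)&\le\nu_t+\frac1s+\frac1{2\sqrt t}\sum_{i\in S_t}\Big(\sqrt t\,p_t(i)+\mathbb 1\{i=y_t\}-\frac1s\Big)^2\\&=\Phi_t(\mathbf k_{t-1})+p_t(y_t)+\frac{1-1/s}{2\sqrt t}.\qquad\blacksquare\end{aligned}$$

Summing with $K=m$ and using (4), we get

$$W_n\le\Big(1-\frac3{2m}\Big)\sqrt n,\qquad \mathrm{Reg}_n(\mathscr P^{\rm FMG})\le\frac32\Big(1-\frac1m\Big)\sqrt n.\tag{5}$$

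### B. A shifted-entropy strategy

Fix $\rho>0$, and set $h(0)=0$ and

$$h(u)=(1+\rho/u)\ln(1+u/\rho)-1\ge0\qquad(u>0).$$

The regularizer $\sum_ip_ih(p_i)$ is a shifted entropy, a known family (see, e.g., [8]). We combine it with the water-filling rule of Rakhlin and Sridharan [9] for turning a potential into a prediction. The new ingredient is Lemma 2 below.

For $\lambda>0$ let

$$\psi_\lambda(z)=\sup_{p\ge0}\{pz-\lambda ph(p)\}=\rho\big(\lambda e^{z_+/\lambda}-\lambda-z_+\big),$$

$$U_\lambda(\mathbf x)=\min_\nu\Big\{\nu+\sum_i\psi_\lambda(x_i-\nu)\Big\}.$$

The function $\psi_\lambda(z)$ is nonnegative, nondecreasing in $z$, nonincreasing in $\lambda$, and at least $z-\lambda h(1)$. Hence

$$U_\lambda(\mathbf 0)\le0,\qquad \max_ix_i\le U_\lambda(\mathbf x)+\lambda h(1).\tag{6}$$

For $0<u\le1$ write

$$\Lambda(u,\lambda)=\lambda\ln\big(1+u(e^{1/\lambda}-1)\big),\qquad C(u,\lambda)=(1+\rho/u)\big(\Lambda(u,\lambda)-u\big).$$

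**Lemma 2:** Let $\lambda'>0$ and $\lambda=\lambda'+d$ with $0\le d\le\rho$. Suppose that $\delta\ge C(u,\lambda)-d\,h(u)$ for all $u\in\{1,\frac12,\frac13,\dots\}$. Then, for every $\mathbf x\in\mathbb R^m$,

$$\sum_i\big(U_\lambda(\mathbf x+\mathbf e_i)-U_{\lambda'}(\mathbf x)-\delta\big)_+\le1.$$

*Proof:* Let $S$ index the positive terms. We may assume $S\ne\emptyset$, and put $u=1/|S|$. Let $\nu$ attain $U_{\lambda'}(\mathbf x)$, and set

$$\theta=\Lambda(u,\lambda)-d\ln(1+u/\rho).$$

Jensen's inequality gives $\Lambda\ge u$, so $\theta\ge u-du/\rho\ge0$. We bound each $U_\lambda(\mathbf x+\mathbf e_i)$, $i\in S$, using $\nu+\theta$, and average over $i\in S$.

A coordinate $j\notin S$ contributes at most $\psi_{\lambda'}(x_j-\nu)$, by monotonicity. For $j\in S$, let $z=(x_j-\nu)_+$ and $\xi\sim\mathrm{Bernoulli}(u)$. Since $\psi_\lambda(w)\le\rho(\lambda e^{w/\lambda}-\lambda-w)$ for all real $w$, coordinate $j$ contributes at most

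$$\mathsf E\,\psi_\lambda(z+\xi-\theta)\le\rho\big(\lambda e^{(z+\Lambda-\theta)/\lambda}-\lambda-z-u+\theta\big).$$

Convexity of the exponential gives $\lambda e^{(z+\Lambda-\theta)/\lambda}\le\lambda'e^{z/\lambda'}+d(1+u/\rho)$. The contribution is therefore at most $\psi_{\lambda'}(x_j-\nu)+du+\rho(\theta-u)$. Summing over $j$,

$$\begin{aligned}u\sum_{i\in S}U_\lambda(\mathbf x+\mathbf e_i)-U_{\lambda'}(\mathbf x)&\le\theta+d+\frac\rho u(\theta-u)\\&=u+C(u,\lambda)-d\,h(u)\le u+\delta.\end{aligned}$$

Subtract $\delta$ and divide by $u$. $\blacksquare$

Whenever $(\lambda',\lambda,\delta)=(\lambda_{t-1},\lambda_t,\delta_t)$ satisfies these hypotheses, we can choose a pmf with

$$p_t(i)\ge\big(U_{\lambda_t}(\mathbf k_{t-1}+\mathbf e_i)-U_{\lambda_{t-1}}(\mathbf k_{t-1})-\delta_t\big)_+,\tag{7}$$

spreading any remaining mass uniformly. This requires $m+1$ one-dimensional convex minimizations. Put $P_t=U_{\lambda_t}(\mathbf k_t)+\lambda_th(1)-G_t$. By (6) and (7),

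$$\mathrm{Reg}(\mathscr P,y^t)\le P_t,\qquad P_t-P_{t-1}\le\delta_t+(\lambda_t-\lambda_{t-1})h(1).\tag{8}$$

The next estimate will be used to choose $\delta_t$.

**Lemma 3:** We have $C(1,\lambda)=0$. For $u\le1/2$ and $\lambda>1/3$,

$$C(u,\lambda)\le\frac{(u+\rho)(1-u)}{2\,(\lambda-(1-2u)/3)}.$$

*Proof:* The first claim follows from $\Lambda(1,\lambda)=1$. For the second, let $f(\eta)=\ln\mathsf Ee^{\eta(\xi-u)}$ and $v=1-2u$. Then $f''=q(1-q)$, where $q=ue^\eta/(1-u+ue^\eta)\ge u$ for $\eta\ge0$. Thus $(\ln f'')'=1-2q\le v$, and $f''(\eta)\le u(1-u)e^{v\eta}$. Integrating twice and using $(j+2)!\ge2\cdot3^j$ gives

$$f(\eta)\le\frac{u(1-u)\eta^2}{2(1-v\eta/3)}\qquad(0\le\eta<3).$$

Finally, $\Lambda-u=\lambda f(1/\lambda)$. $\blacksquare$

## III. Upper and Lower Bounds on the Regret

For $n\le36$, Theorem 1 follows from $0\le\mathrm{Reg}_n(\mathscr P^{\rm FMG})\le9$ and $-1/3\le F\le9$. Sections III-A and III-B therefore assume $n>36$.

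### A. Upper bound for $\mathscr P^{\rm FMG}$

To improve (5), we must show that bringing $K$ letters into play costs the adversary about $K/3$. We do this by splitting the predictor's gain among the integer levels of the counts. Fix a time $T$, and for integers $\ell\ge1$ define

$$N_\ell=|\{i:k_{i,T}\ge\ell\}|,\qquad z_\ell=\sqrt{N_\ell/\ell},\qquad \mu_\ell=\frac1{\sqrt T}\sum_i(k_{i,T}-\ell)_+ .$$

**Lemma 4:** $G_T\ge\sum_{\ell\ge1}g_\ell$, where $g_\ell=0$ if $N_\ell=0$, and otherwise

$$g_\ell=\int_0^{\mu_\ell}f_\ell(v)\,dv,\qquad f_\ell(v)=\min\{1,(1-v)_+/z_\ell\}.$$

*Proof:* For an integer $a\ge0$ we have $(a-\nu)_+\ge\sum_{\ell=1}^a\min\{1,(\ell-\nu)_+\}$. By (2), we may thus credit level $\ell$ with $t^{-1/2}\min\{1,(\ell-\nu_t)_+\}$ in every round $t\le T$ with $k_{y_t,t-1}\ge\ell$.

Fix $\ell$ and list these rounds as $t_0<t_1<\cdots$. There are $\mu_\ell\sqrt T$ of them, and at $t=t_j$ we have $\sum_i(k_{i,t-1}-\ell)_+=j$. We claim that

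$$\min\{1,(\ell-\nu_t)_+\}\ge f_\ell(j/\sqrt t).$$

This is clear if $\nu_t\le\ell-1$. If $\nu_t\ge\ell$, then $j\ge\sqrt t$ and the right side vanishes. In the remaining case, (2) reads $\sqrt t=j+s(\ell-\nu_t)$, where $s$ counts the letters with $k_{i,t-1}\ge\ell$. Since $s\le N_\ell$ and $s\le t/\ell$, we have $s\le z_\ell\sqrt t$, and the claim follows.

As $f_\ell$ is nonincreasing, the credit in round $t_j$ is at least the integral of $f_\ell$ over $[j/\sqrt{t_j},(j+1)/\sqrt{t_j}]$. The first of these intervals starts at $0$, each starts no later than its predecessor ends, and the last ends at or beyond $\mu_\ell$. So they cover $[0,\mu_\ell]$. $\blacksquare$

The following concave, increasing and continuously differentiable function governs both halves of Theorem 1:

$$\varphi(z)=\int_0^1\min\{1,zv\}\,dv=\begin{cases}z/2,&0\le z\le1,\\1-1/(2z),&z\ge1.\end{cases}$$

**Lemma 5:** If $\nu_T\le\sqrt T$ and $\nu_{T+1}>\sqrt{T+1}$, then $W_T\le\frac23\sqrt T+3$.

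*Proof:* Put $r=\sqrt T$ and $L=\lfloor r\rfloor$. Since $L<\nu_{T+1}$, (2) gives $\mu_\ell\ge1$ for $\ell\le L$, and so $g_\ell=1-\varphi(z_\ell)$ for these levels. Since $k_{i,T}-(L+2)\le k_{i,T-1}-\nu_T$, (2) also gives $\mu_{L+2}\le1$.

Take $\nu=L+2$ in (3), and use the identity $a^2/2=a/2+\sum_{j\ge1}(a-j)_+$ for integers $a\ge0$. This yields

$$\Phi_T(\mathbf k_T)\le L+\frac52+\sum_{\ell\ge L+3}\mu_\ell.\tag{9}$$

Consider $\ell\ge L+3$. Since $z_j$ is nonincreasing in $j$,

$$1-\mu_\ell\ge\mu_{L+2}-\mu_\ell=\sum_{j=L+3}^\ell\frac{N_j}r\ge\sum_{j=L+3}^\ell z_j^2\ge z_\ell\sum_{j=L+3}^\ell z_j .$$

Also $g_\ell\ge\min\{\mu_\ell,1-z_\ell\}$. Therefore

$$\sum_{\ell\ge L+3}(\mu_\ell-g_\ell)\le\sum_{\ell\ge L+3}z_\ell\Big(1-\sum_{j=L+3}^\ell z_j\Big)_+\le\int_0^1(1-v)\,dv=\frac12.$$

With (9) and Lemma 4, this gives $W_T\le3+\sum_{\ell\le L}\varphi(z_\ell)$.

Let $\bar N=T/L\ge L$. The map $N\mapsto\varphi(\sqrt{N/\ell})$ is concave, so for $\ell\le L$ its tangent at $\bar N$ gives

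$$\varphi(z_\ell)\le1-\frac12\sqrt{\ell/\bar N}+\frac{\sqrt\ell}{4\bar N^{3/2}}(N_\ell-\bar N).$$

The numbers $N_1,\dots,N_L$ are nonincreasing and have average at most $\bar N$. By Chebyshev's sum inequality, the last terms have a nonpositive sum. Using $\sum_{\ell\le L}\sqrt\ell\ge\frac23L^{3/2}$ and $L\le r$, we conclude that

$$\sum_{\ell\le L}\varphi(z_\ell)\le L-\frac{L^2}{3r}\le\frac23r.\qquad\blacksquare$$

Now fix $y^n$. Append copies of a most frequent letter until the length is $n'=\lfloor(\sqrt n+4/3)^2\rfloor$. This does not decrease the regret. Since $n'-n>\frac83\sqrt n>2\sqrt{n'}$, we have

$$\nu_{n'}\ge\max_ik_{i,n'-1}-\sqrt{n'}\ge n'-n-\sqrt{n'}>\sqrt{n'}.$$

Let $T_0<n'$ be the last round with $\nu_t\le\sqrt t$; it exists because $\nu_1<0$. Put $T=\max\{T_0,36\}$ and $r=\sqrt T$. By Lemma 5, or by (5) if $T=36$,

$$W_T\le\tfrac23r+3.\tag{10}$$

Moreover, (2) gives $T_0-1\le(m+1)\sqrt{T_0}$, so $r\le\max\{m+2,6\}\le3m$.

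Let $A=\bigcup_{T<t\le n'}S_t$, and let $\Omega$ be the sum of $t^{-1/2}$ over the idle rounds in $(T,n']$. For $i\in A$, let $\sigma>T$ be the first round with $i\in S_\sigma$. Every occurrence of $i$ strictly between $T$ and $\sigma$ is idle. Since $k_{i,\sigma}>\nu_\sigma>\sqrt\sigma$, there are at least $\sqrt\sigma-1-k_{i,T}$ such occurrences, and they contribute at least $1-(1+k_{i,T})/r$ to $\Omega$. Summing over $A$,

$$\Omega\ge(|A|-r)(1-1/r)-1.$$

Set $K=\min\{m,\max\{|A|,r\}\}$. Then $|A|\le K\le m$ and $r\le3K$. We also have

$$\tfrac12(1-1/K)\,\Omega\ge\tfrac13(K-r)-\tfrac12.\tag{11}$$

Indeed, this is trivial if $K\le r$. Otherwise $K=|A|>r\ge6$, and it follows from $\frac12(\frac56)^2>\frac13$.

Lemma 1 gives

$$W_{n'}-W_T\le\Big(1-\frac3{2K}\Big)(\sqrt{n'}-r)-\frac12\Big(1-\frac1K\Big)\Omega.$$

Combining this with (4), (10) and (11), and then using $\sqrt{n'}\le\sqrt n+4/3$, we obtain

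$$\mathrm{Reg}(\mathscr P^{\rm FMG},y^n)\le\frac32\Big(1-\frac1K\Big)\sqrt{n'}-\frac K3+\frac{3r}{2K}+\frac72\le F(n,m)+10.$$

### B. Lower bound for $\mathscr P^{\rm FMG}$

We use a cyclic phase followed by a constant run. This shape appears for binary prediction in [2] and for multiplicative weights in [10], and the cyclic phase alone is used in [1]. Here the number of letters in the cycle must also be optimized. Let

$$a=\Big\lceil\min\Big\{m,\tfrac3{\sqrt2}n^{1/4}\Big\}\Big\rceil\le2\sqrt n,\qquad q=\lfloor(n-\sqrt n)/a\rfloor .$$

Let $y^n$ consist of $q$ copies of $1,2,\dots,a$, followed by $n-aq\ge\sqrt n$ copies of $1$. By (2), $\sqrt t\ge t-1-a\nu_t$, so

$$p_t(i)\le\Big(\frac1a+\frac{k_{i,t-1}-(t-1)/a}{\sqrt t}\Big)_+.\tag{12}$$

At position $j+1$ of cycle $\ell$, (12) bounds the gain by $\frac1a(1-j/\sqrt{a\ell})_+$. The cycle therefore adds regret at least

$$\frac1a\sum_{j=0}^{a-1}\min\Big\{1,\frac j{\sqrt{a\ell}}\Big\}\ge\Big(1-\frac1a\Big)\varphi\big(\sqrt{a/\ell}\big)-\frac{\mathbb 1\{\ell<a\}}a.$$

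For $\ell\ge a$ this is an equality. For $\ell<a$ it follows by comparing the sum with the integral defining $\varphi$.

The function $v\mapsto\frac12\sqrt{a/v}-\varphi(\sqrt{a/v})$ is nonnegative and has integral $a/3$ over $(0,\infty)$. Hence

$$\sum_{\ell\le q}\varphi\big(\sqrt{a/\ell}\big)\ge\int_0^q\varphi\big(\sqrt{a/v}\big)\,dv-1\ge\sqrt{aq}-\frac a3-1.$$

So the cyclic phase has regret at least $(1-1/a)\sqrt{aq}-a/3-2$.

By (12), step $j+1$ of the final run adds regret at least $(1-1/a)(1-j/\sqrt{aq})_+$. The run thus adds at least $\frac12(1-1/a)\sqrt{aq}$. Finally, $aq\ge n-3\sqrt n\ge(\sqrt n-2)^2$, so

$$\mathrm{Reg}(\mathscr P^{\rm FMG},y^n)\ge\frac32\Big(1-\frac1a\Big)\sqrt n-\frac a3-5\ge F(n,m)-\frac{16}3 .$$

This completes the proof of Theorem 1.

*Remark 1:* It was suggested in [1, Remark 4] that the purely cyclic sequence is the worst case. When $m$ divides $n$, that sequence has $\Phi_n(\mathbf k_n)=n/m-\sqrt n/(2m)$, so its regret is at most $(1-1/m)\sqrt n$ by (5). For fixed $m$, the worst case is asymptotically $3/2$ times as large.

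*Remark 2:* No nonincreasing positive weights $\eta_t$ give FMG an asymptotic constant below $\sqrt2(1-1/m)$. Hence, for $m\ge4$, Theorem 2 improves on every such tuning.

To see this, suppose $\mathrm{Reg}_n\le c(1-1/m)\sqrt n$ for all large $n$, and let $H_n=\sum_{t\le n}\eta_t$. Then $\eta_t\to0$, since otherwise cycling gives linear regret. For $n$ divisible by $m$, cycle through all letters for $n$ rounds and append a run of length $b=\lceil n^{2/3}\rceil$. The calculation above gives regret at least

$$\tfrac12(1-1/m)\big(H_n+\min\{b,1/\eta_n\}\big)-O(1).$$

Thus $H_n+1/\eta_n\le(2c+o(1))\sqrt n$, and by monotonicity this holds for all $n$. Let $\gamma=\liminf H_n/\sqrt n$. Then $1/\eta_n\le(2c-\gamma+o(1))\sqrt n$. Summing the resulting lower bounds on $\eta_n$ gives $\gamma(2c-\gamma)\ge2$, which forces $c\ge\sqrt2$.

### C. Upper bounds for the shifted-entropy strategy

*Known horizon.* Use (7) with $\rho=1/2$ and the constant parameters

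$$\lambda=\frac13+\sqrt{\frac{9n}{32h(1)}},\qquad \delta=\frac9{32(\lambda-1/3)}.$$

Since $(u+\frac12)(1-u)\le\frac9{16}$, Lemma 3 shows that Lemma 2 applies. Here $h(1)=\frac32\ln3-1<0.648$, so (6) and (8) give

$$\mathrm{Reg}_n\le\lambda h(1)+n\delta=\sqrt{9h(1)n/8}+h(1)/3\le0.854\sqrt n+0.22 .$$

*Unknown horizon.* Take $\rho=1/8$, so that $h(1)=\frac98\ln9-1<1.472$. Let

$$\lambda_t=\frac{7\sqrt t+3}{15},\qquad \epsilon_t=\sqrt t-\sqrt{t-1},\qquad \delta_t=\Big(0.99-\frac7{15}h(1)\Big)\epsilon_t .$$

The predictor $\mathscr P^*$ is uniform at $t=1$, uses the empirical frequencies $\mathbf k_{t-1}/(t-1)$ at $t=2,3,4$, and uses (7) for $t\ge5$.

Its regret at times $1,2,3$ is at most $1-1/m$, $1$ and $3/2$, respectively, with equality at time $1$. At time $4$ we have $\lambda_4=17/15$, $\psi_{\lambda_4}(1)<0.076$ and $\psi_{\lambda_4}(2)<0.436$. The possible nonzero counts give the following bounds.

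| Counts | $\nu$ used | $U_{\lambda_4}(\mathbf k_4)\le$ | $G_4\ge$ |
|---|---|---|---|
| $1,1,1,1$ | $0$ | $0.304$ | $0$ |
| $2,1,1$ | $0$ | $0.588$ | $1/3$ |
| $2,2$ | $0$ | $0.872$ | $5/6$ |
| $3,1$ | $1$ | $1.436$ | $7/6$ |
| $4$ | $2$ | $2.436$ | $3$ |

Since $\lambda_4h(1)<1.669$, we get $P_4\le1.973<0.99\sqrt4$. By (8), $P_n\le0.99\sqrt n$ for all $n\ge4$, provided Lemma 2 applies at each $t\ge5$. We now verify that it does.

First, $d=\frac7{15}\epsilon_t\le\frac7{15}(\sqrt5-2)<\rho$. The condition on $\delta_t$ is

$$\frac{C(u,\lambda_t)}{\epsilon_t}+\frac7{15}\big(h(1)-h(u)\big)\le0.99,\tag{13}$$

which is trivial for $u=1$. For $u\le1/2$ put $w=(1-5u)_+$. By Cauchy–Schwarz,

$$15\Big(\lambda_t-\frac{1-2u}3\Big)\ge7\sqrt t-2w\ge\sqrt{t-1/2}\,\sqrt{49-8w^2}.$$

Also $2\epsilon_t\sqrt{t-1/2}\ge1$. By Lemma 3, the left side of (13) is therefore at most

$$\Gamma(u)=\frac{15\,(u+1/8)(1-u)}{\sqrt{49-8w^2}}+\frac7{15}\big(h(1)-h(u)\big),$$

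which does not depend on $t$. Direct evaluation, rounded up, gives:

| $u$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/6$ | $1/7$ |
|---|---|---|---|---|---|---|
| $\Gamma(u)$ | $0.885$ | $0.975$ | $0.988$ | $0.987$ | $0.984$ | $0.982$ |

It remains to treat $u\le1/8$. On $[0,1/8]$ the function $15/\sqrt{49-8w^2}$ is convex in $u$, and checking the endpoints shows that it is at most $2.343-1.4u$. Expanding, and using $u^3\le u^2/8$, the first term of $\Gamma$ is at most $0.293+1.876u-3.39u^2$.

For the second term, the standard inequality $(1+z)\ln(1+z)-z\ge z^2/(2+2z/3)$ at $z=8u$ gives

$$h(u)\ge\frac{12u}{3+8u}\ge\frac{15}4u-6u^2 .$$

So that term is at most $0.687-1.75u+2.8u^2$. Altogether,

$$\Gamma(u)\le0.98+0.126u-0.59u^2<0.987 .$$

This proves (13).

Finally, every predictor gives some letter probability at most $1/m$ in round $1$, so $\mathrm{Reg}_1\ge1-1/m$. Since $0.99\le1-1/m$ for $m\ge100$, (1) follows. This completes the proof of Theorem 2.

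### D. General lower bounds

The adversary runs a multiplayer gambler's ruin. Fix $B\ge1$ and give each letter an initial capital $X_{i,0}=B/m$. In round $t$, let $A_t=\{i:X_{i,t-1}>0\}$ and $u_t=1/|A_t|$. Draw $Y_t$ uniformly from $A_t$, and set

$$X_{i,t}=X_{i,t-1}+\mathbb 1\{Y_t=i\}-u_t\qquad(i\in A_t),$$

leaving the other capitals unchanged. The total capital stays equal to $B$, so $A_t$ is never empty.

The $j$-th letter to be ruined, with ties ordered arbitrarily, has final capital in $(-1/(m-j+1),0]$. Writing $Q_t=\sum_iX_{i,t}^2$, we therefore have

$$B\le\sum_i(X_{i,t})_+\le B+\ln m,\qquad Q_t\le(B+\ln m)\max_iX_{i,t}+1.\tag{14}$$

Every predictor has conditional expected gain at most $u_t$ in round $t$. A letter that survives $n$ rounds has count $X_{i,n}-B/m+\sum_{t\le n}u_t$. Hence

$$\mathsf E\,\mathrm{Reg}(\mathscr P,Y^n)\ge\mathsf E\max_iX_{i,n}-B/m.\tag{15}$$

*Fixed horizon.* The conditional mean of $Q_t-Q_{t-1}$ is $1-u_t$. By (14) and Cauchy–Schwarz, $u_t\le Q_{t-1}/B^2$. Thus

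$$\mathsf E[B^2-Q_t]\le(1-B^{-2})\,\mathsf E[B^2-Q_{t-1}].$$

It follows that $\mathsf EQ_n\ge\alpha B^2$, where $\alpha=1-(1-1/m)e^{-n/B^2}$. By (14) and (15),

$$\mathrm{Reg}_n(\mathscr P)\ge\frac{\alpha B^2-1}{B+\ln m}-\frac Bm\ge\Big(1-\frac1m\Big)B\big(1-e^{-n/B^2}\big)-\ln m-1.$$

For $n\ge2$, take $B^2=4n/5$ and note that $\sqrt{4/5}\,(1-e^{-5/4})>0.638$. For $n=1$ the claimed bound is negative.

*Anytime predictors.* As in [6], we stop the game at a random time. Let $\tau$ be the first time that only one capital is positive, and put

$$J_t=Q_t+\frac2{3B}\sum_iX_{i,t}^3 .$$

For $t\le\tau$ we have $u_t\le1/2$, so the capital increments have nonnegative third moment. By (14), the conditional mean of $J_t-J_{t-1}$ is then at least $(1-u_t)(1+2u_t)\ge1$. Also $J_0\ge0$, and (14) gives $J_t\le(\frac53+o(1))B^2$ uniformly in $t$, as $B\to\infty$ with $m$ fixed. Optional stopping yields

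$$\mathsf E\tau\le\big(\tfrac53+o(1)\big)B^2.$$

Since $\mathsf E\tau<\infty$ and the gains are bounded, (15) also holds at time $\tau$. If $\mathrm{Reg}_n(\mathscr P)\le c\sqrt n+c'$ for all $n$, with $c\geq 0$, then

$$(1-1/m)B\le\mathsf E\,\mathrm{Reg}(\mathscr P,Y^\tau)\le c\sqrt{\mathsf E\tau}+c'.$$

Letting $B\to\infty$ gives $c\ge\sqrt{3/5}\,(1-1/m)$. This completes the proof of Theorem 3.

*Remark 3:* In [1, eq. (29)], the minimax regret is identified with $\mathsf E\max_ik_{i,n}-n/m$ under i.i.d. uniform letters. For fixed $m$, that quantity is at most $(1+o(1))\sqrt{2n\ln m/m}$, so Theorem 3 shows that the identity fails for large $m$. The result invoked there [9, Lemma 2] assumes a stability condition, which is violated when exactly two of $m\ge3$ letters share the lead. The main theorem of [1] does not depend on this identity.

## IV. Discussion

For the $m$-ary FMG predictor, we determined the worst-case regret and exhibited a sequence attaining it, both up to an absolute additive constant. The adversary gains at most a constant from using more than about $\frac3{\sqrt2}n^{1/4}$ letters. This answers the worst-sequence question of [1] to that accuracy; we have not identified the exact maximizer. On the choice of regularizer, also raised in [1], Theorem 2 and Remark 2 show that FTRL with the $\ell_2^2$ regularizer and predetermined nonincreasing weights is suboptimal for every $m\ge4$.

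The asymptotic minimax constants remain open. As $n\to\infty$ and then $m\to\infty$, the fixed-horizon regret divided by $\sqrt n$ lies between $0.638$ and $0.854$. For anytime predictors, the best value of $\limsup_n\mathrm{Reg}_n/\sqrt n$ lies between $0.774$ and $0.99$ for large $m$.

## References

[1] A. Bhatt, "Universal prediction of $m$-ary sequences," in *Proc. IEEE International Symposium on Information Theory*, 2023.

[2] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Transactions on Information Theory*, vol. 38, no. 4, pp. 1258–1270, 1992.

[3] J. Kwon and V. Perchet, "Gains and losses are fundamentally different in regret minimization: The sparse case," arXiv:1511.08405, 2015.

[4] F. Orabona, "A modern introduction to online learning," arXiv:1912.13213, 2019.

[5] S. Ashkezari and S. Ben-David, "Optimal multiclass online regret with arbitrary label spaces," arXiv:2610.32339, 2026.

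[6] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa, "Optimal anytime regret with two experts," arXiv:2002.08994, 2020.

[7] T. M. Cover, "Behavior of sequential predictors of binary sequences," Stanford Electronics Laboratories, Tech. Rep., 1966.

[8] W. Krichene, "Dual averaging on compactly-supported distributions and application to no-regret learning on a continuum," arXiv:1504.07720, 2015.

[9] A. Rakhlin and K. Sridharan, "A tutorial on online supervised learning with applications to node classification in social networks," arXiv:1608.09014, 2016.

[10] N. Gravin, Y. Peres, and B. Sivan, "Tight lower bounds for multiplicative weights algorithmic families," arXiv:1607.02834, 2016.
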